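# Message-Free Safety Filters for Networked Systems with Input Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Control Barrier Function (CBF) constraints couple subsystems with limited inputs, splitting the constraints can make a feasible safety problem infeasible. Distributed filters avoid this by exchanging messages. This paper asks what those messages are worth. Each subsystem is assumed to know its own input directions and convex input set, and to measure the barrier functions that its input affects.

With exact measurements, an explicit filter that uses no messages, drift model, or derivative estimates keeps the interior of the safe set invariant whenever the centralized quadratic program (QP) has a locally bounded solution. No feasibility margin is needed, and the cumulative effort never exceeds that of the QP along the same trajectory.

With $J$ constraints, sampling period $\tau$, linear CBF gain $\ell$, and input authority $V$ per constraint, the optimal worst-case violation is $(1+o(1))V\sqrt{\tau\ln J/\ell}$ as $J\to\infty$ and $\ell\tau\ln J\to0$. The worst case ranges over time-varying input directions. This value, including its constant, is the same for message-free filters and for deterministic causal filters that see all measurements. For constant input directions, messages can help: on star networks whose size grows as $\tau\to0$, they reduce the violation from at least order $\tau^{2/3}$ to order $\tau$.

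## I. Introduction

A CBF safety filter corrects a nominal controller by solving a QP whose constraints keep the state in a safe set [1]. In a network, that QP depends on the global state, the model, and the disturbance. Dall'Anese [2] observed that a subsystem can recover the missing information from the evolution of its own state, and used this to approximate separable QPs locally. That work asks for the trade-offs between safety, communication, and model information. It leaves open both guaranteed invariance and more general constraints.

The question becomes harder when constraints are coupled and inputs are limited. Safety may then depend on one particular division of the work, which no subsystem can compute from its own data. High gain cannot compensate for a wrong division, because the actuators saturate.

*Prior works.* A fixed division of each constraint [3] needs no negotiation, but it can lose feasibility. Adaptive divisions are computed centrally [4] or through exchanges between neighbors [5], [6]. The closest guarantee is that of Li, De Carli, and Dimarogonas [7]. Their method preserves feasibility under input limits using continuous communication. It assumes uniform strict feasibility, Lipschitz data, and a strictly feasible initial division, and its closed-loop optimality is left open.

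Among methods without communication, [8] corrects collision-avoidance QPs using the observed actions of other agents. Ajeyemi and Dall'Anese [9] extend [2] to a coupled frequency-control QP in which each inverter measures only its own frequency. They bound the resulting violations, including those caused by saturation. Funnel control gives exact model-free safety for unconstrained inputs and a positive definite input matrix [10].

*Contributions.* The results concern control-affine networks with first-order CBF conditions and convex local input sets. Except in (c2), each subsystem measures the barrier functions that it affects.

*(c1)* With exact measurements, a message-free filter is exactly safe from interior initial states whenever the centralized QP has a locally bounded solution. Along its trajectory, it never spends more cumulative effort than the QP. If the QP solution is continuous in the state and trajectories stay in a compact set, it recovers the centralized closed loop as its time-scale parameter vanishes (Theorem 1).

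*(c2)* The measurement requirement cannot be dropped. For a class of linear plants with symmetric input sets, a filter that leaves CBF-compliant behavior untouched needs a feasibility margin equal, within a factor of two, to the authority of the actuators that do not see a constraint (Proposition 1).

*(c3)* With sampled measurements, compact input sets, and a linear CBF gain, the minimax violation over time-varying input directions is determined to leading order for many constraints and fast sampling. Centralization does not improve its constant. With bounded measurement errors, it improves the constant by at most $\sqrt3$ (Theorems 2 and 3).

*(c4)* This equivalence holds in the worst case, not for every plant. On a family of time-invariant star networks, centralization reduces the violation by a factor at least proportional to the number of subsystems (Theorem 4).

Lastly, several tools are borrowed. The two-time-scale form follows [2]. The energy argument for Theorem 1 adapts the MaxWeight and drift-plus-penalty analyses of queueing networks [11], [12]; see also [13]. The Gaussian potential in Theorem 2 appears in online learning [14]. The adversary in Theorem 3 follows the pattern of balancing games [15]. Theorem 4 uses Rote's zigzag strategy for pursuit with imprecise positions [16], with the imprecision produced by other subsystems.

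## II. Preliminaries and System Model

*Notation.* The norm $\|\cdot\|$ is Euclidean, $[a]_+:=\max\{a,0\}$, and $\Pi_{\mathcal U}$ is the projection onto a closed convex set $\mathcal U$. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere.

Let $\psi(\xi):=e^{\xi^2/2}$, so that $\psi''=\psi+\xi\psi'=(1+\xi^2)\psi$. Since $(\ln\psi'')'(\xi)\le\xi+1$ for $\xi\ge0$,

$$
\psi''(\xi+e)\le \exp\big(e(X+1+e)\big)\,\psi''(\xi),\qquad 0\le\xi\le X,\ e\ge0. \tag{1}
$$

### A. Network model and safety objectives

Consider subsystems $i\in\mathcal N:=\{1,\dots,N\}$ with joint state $x$ in an open set $\mathcal D$ and dynamics

$$
\dot x=\mathsf F(x)+\sum_{i\in\mathcal N}g_i(x,t)u_i+w(t),\qquad u_i\in\mathcal U_i. \tag{2}
$$

The drift $\mathsf F$ includes the nominal controllers, $u_i$ is the correction applied by subsystem $i$, and $w$ is an unknown disturbance. Each $\mathcal U_i$ is closed and convex and contains $0$. Let $\mathcal U:=\prod_i\mathcal U_i$.

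The safe set is $\mathcal S:=\{x\in\mathcal D:h_j(x)\ge0,\ j=1,\dots,J\}$. Its interior is understood as the set $\mathcal S^\circ$ on which all $h_j>0$. Each $h_j$ comes with a locally Lipschitz extended class-$\mathcal K$ function $\alpha_j$. The maps $\mathsf F$, $g_i$, and $\nabla h_j$ are locally Lipschitz in $x$, uniformly in $t$. The maps $g_i$ and $w$ are measurable in $t$ and locally bounded.

Define the *input directions* $a_{ij}:=g_i^\top\nabla h_j$, and let $\eta_j:=\nabla h_j^\top(\mathsf F+w)+\alpha_j(h_j)$. The CBF residual is

$$
r_j:=\dot h_j+\alpha_j(h_j)=\eta_j+\sum_i a_{ij}^\top u_i. \tag{3}
$$

The *ideal filter* is

$$
s(x,t):=\arg\min_{v\in\mathcal U}\Big\{\|v\|^2:\ \eta_j+\sum_i a_{ij}^\top v_i\ge0\ \text{ for all } j\Big\}. \tag{4}
$$

The QP *has margin* $\sigma$ if it stays feasible when the right-hand sides are raised from $0$ to $\sigma$.

**Assumption 1 (Feasibility).** The QP (4) is feasible on $\mathcal D\times[0,\infty)$, and $s$ is bounded on compact subsets of this set. □

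Boundedness is automatic when $\mathcal U$ is compact. Next, let $\mathcal J_i$ index the barrier functions measured by subsystem $i$.

**Assumption 2 (Local measurements).** If $j\notin\mathcal J_i$, then $a_{ij}\equiv0$. □

The setting of [2] is the case $\mathcal J_i=\{i\}$ with unconstrained inputs. Under Assumptions 1 and 2,

$$
r_j\ \ge \sum_{i:\,j\in\mathcal J_i}a_{ij}^\top(u_i-s_i). \tag{5}
$$

When $\mathcal U_i$ is compact, write the range of $a_{ij}^\top u_i$ over $\mathcal U_i$ as $[c_{ij}-V_{ij},\,c_{ij}+V_{ij}]$. The half-width $V_{ij}$ is the *authority* of subsystem $i$ over constraint $j$. The results for sampled measurements use one more assumption.

**Assumption 3 (Bounded authority).** The sets $\mathcal U_i$ are compact. There are $V,\ell>0$ such that $\sum_iV_{ij}(x,t)\le V$ and $\alpha_j(h)=\ell h$ for all $j$, $x$, and $t$. □

All lower bounds use plants of the form

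$$
\dot x=-\ell x+B(t)u+w,\qquad h_j(x)=x_j,\qquad \alpha_j(h)=\ell h. \tag{6}
$$

Their nominal dynamics are contractive, as in [2]. For (6), the constraints of (4) read $w+Bv\ge0$.

### B. Problem statement

Measurements are *exact* if subsystem $i$ observes $h_j(x(t))$ for $j\in\mathcal J_i$ at all times. They are *sampled* if it receives only readings $y_{ij}^k$ at times $t_k=k\tau$, with $|y_{ij}^k-h_j(x(t_k))|\le\delta$. Different subsystems may have different errors. In both cases, subsystem $i$ knows its current directions $a_{ij}$.

A filter is *message-free* if each $u_i$ is a deterministic causal function of the data of subsystem $i$. It is *centralized* if $u$ is a deterministic causal function of the data of all subsystems. The second class contains every deterministic communication protocol. Filters produce measurable inputs and may have unlimited memory, but they do not observe $w$. In the lower bounds, they may also know $\mathsf F$ and $x(0)$.

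The *violation* of a trajectory starting in $\mathcal S$ is $\sup_{t,j}[-h_j(x(t))]_+$.

**Problem 1 (Value of messages).** Determine when a message-free filter can be safe whenever (4) is feasible. For sampled measurements, compare the smallest violations that message-free and centralized filters can guarantee. □

## III. Message-Free Filters

### A. Design of the filters

The filter for exact measurements is built in two steps. A separate design handles sampling.

*(i) Multiplier dynamics.* For $\epsilon>0$ and $x\in\mathcal S^\circ$, consider

$$
\epsilon\dot z_j=[-z_j]_+-\frac{r_j}{h_j},\qquad
u_i=\Pi_{\mathcal U_i}\Big(\sum_{j\in\mathcal J_i}\frac{[z_j]_+}{h_j}\,a_{ij}\Big), \tag{7}
$$

with $z(0)=0$. For frozen $(x,t)$, an equilibrium of (7) satisfies the optimality conditions of (4), with multipliers proportional to $[z_j]_+/h_j$.

*(ii) Removal of the derivative.* Since $r_j/h_j=\frac{d}{dt}\ln h_j+\alpha_j(h_j)/h_j$, the dynamics in (7) are realized exactly by

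$$
z_j=\frac{\zeta_j-\ln h_j}{\epsilon},\qquad
\dot\zeta_j=[-z_j]_+-\frac{\alpha_j(h_j)}{h_j},\qquad \zeta_j(0)=\ln h_j(x(0)). \tag{8}
$$

Every subsystem that measures $h_j$ runs its own copy of (8). The copies agree because they are driven by the same signal.

*(iii) Sampled measurements.* Under Assumption 3, define

$$
D:=\tfrac12V(V\tau+2\delta),\quad \rho:=2V\tau+2\delta,\quad A:=\sqrt{2\ln(2J)},\quad \nu:=(1+A)\rho\sqrt{\ell/D}.
$$

Let $b:=e^{\nu}\sqrt{(1+1/A)D/\ell}$ and $\phi(p):=\psi([p]_+/b)$. The function $\phi$ is convex and nondecreasing. The right derivative $\phi''$ of $\phi'$ is also nondecreasing. At time $t_k$, subsystem $i$ computes

$$
\lambda_{ij}:=\phi'(-e^{-\ell\tau}y_{ij}^k),\qquad
\kappa_{ij}:=\phi''(-e^{-\ell\tau}y_{ij}^k+\delta+2V\tau).
$$

On $[t_k,t_{k+1})$ it applies

$$
u_i\in\arg\min_{v\in\mathcal U_i}\sum_{j\in\mathcal J_i}\Big[\frac{(V\tau+\delta)\kappa_{ij}}{2V_{ij}}\big(a_{ij}^\top v-c_{ij}\big)^2-\lambda_{ij}a_{ij}^\top v\Big]. \tag{9}
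$$

Terms with $V_{ij}=0$ are omitted. Problem (9) is always feasible. If all readings of subsystem $i$ exceed $e^{\ell\tau}(\delta+2V\tau)$, the cost vanishes and the subsystem applies $u_i=0$.

### B. Analysis with exact measurements

**Theorem 1 (No loss of feasibility).** Let Assumptions 1 and 2 hold, and let $x(0)\in\mathcal S^\circ$. For every $\epsilon>0$, the closed loop (2), (7), (8) has a unique maximal solution. Write $s=s(x(t),t)$ and $\mathcal E(t):=\int_0^t\|s\|^2$.

(a) At all times in the interval of existence,

$$
\epsilon\sum_j[z_j(t)]_+^2+\int_0^t\big(\|u\|^2+\|u-s\|^2\big)\ \le\ \mathcal E(t). \tag{10}
$$

(b) If $x$ stays in a compact set $\mathcal X\subset\mathcal D$, the solution exists for all $t\ge0$ and

$$
h_j(x(t))\ \ge\ h_j(x(0))\exp\Big(-\ell_jt-\sqrt{\epsilon\,\mathcal E(t)/2}\Big)>0. \tag{11}
$$

Here $\ell_j$ is any constant with $\alpha_j(h_j)\le\ell_jh_j$ on $\mathcal X\cap\mathcal S$.

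(c) Suppose that $s(\cdot,t)$ is continuous on $\mathcal S^\circ$ for almost every $t$, and that for small $\epsilon$ the solutions stay in one compact subset of $\mathcal D$ on $[0,t_{\rm f}]$. Then every sequence $\epsilon\to0$ has a subsequence along which $x$ converges uniformly to a solution $x_s$ of (2) with $u=s$. Along that subsequence, $u\to s(x_s(\cdot),\cdot)$ in $L^2[0,t_{\rm f}]$. □

All proofs are in Section IV. Parts (a) and (b) require no time-scale separation, constraint qualification, or continuity of the disturbance.

Call a filter *transparent* if it applies $u\equiv0$ whenever $s$ vanishes along the whole unfiltered trajectory. The filter (7) is transparent, because $r_j\ge0$ keeps $z_j\le0$. The next result shows what a transparent filter loses when Assumption 2 fails.

**Proposition 1 (Necessary measurements).** Consider (6) with constant $B$, exact measurements, $x(0)\in\mathcal S^\circ$, and compact sets $\mathcal U_i=-\mathcal U_i$. For arbitrary sets $\mathcal J_i$, let

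$$
V^{\rm b}:=\max_j\sum_{i:\,j\notin\mathcal J_i}V_{ij}.
$$

Let $\mathcal W_\sigma$ be the set of bounded disturbances for which (4) has margin $\sigma\ge0$ at all times.

(a) If $\sigma\ge2V^{\rm b}$, the filter (7) is safe for every $w\in\mathcal W_\sigma$.

(b) If $\sigma<V^{\rm b}$, no transparent message-free filter is safe for every $w\in\mathcal W_\sigma$. □

For these plants, a transparent message-free filter therefore handles every feasible disturbance if and only if each subsystem measures every constraint over which it has authority.

### C. Analysis with sampled measurements

**Theorem 2 (Guaranteed violation).** Let Assumptions 1–3 hold, and suppose that $\nu\le1$. Every solution of (2), (9) with $x(0)\in\mathcal S$ has violation at most

$$
m:=e^{\nu}\big(1+\sqrt{2\ln(2J)}\big)\sqrt{\frac{V(V\tau+2\delta)}{2\ell}}+2V\tau. \tag{12}
$$

□

**Theorem 3 (Limit for all filters).** Let $T:=\tau(1+\lfloor\delta/(V\tau)\rfloor)$. For every $\gamma\in(0,1)$ there is $\mu>0$ with the following property. Suppose that $J\ge4$, that $\ell T\ln J\le\mu$, and that $X>0$ satisfies $2X^2e^{X^2/2}<\lfloor J/4\rfloor$. Then, for suitable fixed sets $\mathcal J_i$ and $\mathcal U_i=[-1,1]$, every centralized filter has violation greater than

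$$
(1-\gamma)\,XV\sqrt{T/(2\ell)} \tag{13}
$$

on (6), for some $B(\cdot)$ and $w(\cdot)$ satisfying Assumptions 1–3 and some admissible readings. At each time, $B(t)$ has at most one nonzero entry per row and four per column. □

Fix $J,V,\ell,\tau,\delta$. Let $m_{\rm free}$ and $m_{\rm cen}$ be the infimal violations that message-free and centralized filters can guarantee over all networks, disturbances, and readings satisfying Assumptions 1–3. The filter may depend on the sets $\mathcal U_i$ and $\mathcal J_i$.

**Corollary 1 (Minimax violation).** As $J\to\infty$ and $\ell(\tau+\delta/V)\ln J\to0$,

$$
(1-o(1))\,V\sqrt{\frac{T\ln J}{\ell}}\ \le\ m_{\rm cen}\ \le\ m_{\rm free}\ \le\ (1+o(1))\,V\sqrt{\frac{(\tau+2\delta/V)\ln J}{\ell}}.
$$

In particular, $m_{\rm free}\le(\sqrt3+o(1))\,m_{\rm cen}$. If $\delta=0$, both values equal $(1+o(1))V\sqrt{\tau\ln J/\ell}$. □

Three comments follow.

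*i)* Under input limits, the worst-case violation grows as the square root of the sampling period and of the measurement error. A bound linear in these quantities is impossible for this class, whatever the communication.

*ii)* A margin restores exact safety. Suppose that (4) has margin $\ell m$ and that $h_j(x(0))\ge m$ for all $j$. Applying Theorem 2 to the barriers $h_j-m$ gives $x(t)\in\mathcal S$ at all times. The same shift in Theorem 3 shows that this margin is optimal to leading order when $\delta=0$.

*iii)* Theorem 3 uses input directions that switch every $T$ time units and are not known in advance. When the directions are constant, messages can be useful.

**Theorem 4 (Constant input directions).** Consider (6) with constant $B$ and $\delta=0$, under Assumptions 1–3.

(a) There is a centralized filter whose violation is at most $4V\tau$.

(b) Let $\ell\tau\le1$ and $n:=\lfloor(\ell\tau)^{-1/3}\rfloor$. There is a star network with $n+1$ subsystems and $4(n+1)$ constraints on which every message-free filter has, for some feasible disturbance, violation at least $V\tau^{2/3}\ell^{-1/3}/200$. □

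## IV. Proofs

### A. Proof of Theorem 1

On $\mathcal S^\circ\times\mathbb R^J$, the closed loop is locally Lipschitz in $(x,\zeta)$. It therefore has a unique maximal solution.

*Part (a).* Let $\pi_i$ be the argument of the projection in (7). Since $s_i\in\mathcal U_i$, one has $(\pi_i-u_i)^\top(s_i-u_i)\le0$. Using $[z_j]_+[-z_j]_+=0$ and (5),

$$
\frac{d}{dt}\,\frac\epsilon2\sum_j[z_j]_+^2=-\sum_j\frac{[z_j]_+}{h_j}r_j\le\sum_i\pi_i^\top(s_i-u_i)\le u^\top(s-u).
$$

Now $2u^\top(s-u)=\|s\|^2-\|u\|^2-\|u-s\|^2$. Integrating from $z(0)=0$ gives (10).

*Part (b).* Since $\|u\|^2+\|u-s\|^2\ge\|s\|^2/2$, inequality (10) gives $\epsilon z_j(t)\le\sqrt{\epsilon\mathcal E(t)/2}$. By (8), $\zeta_j(t)\ge\ln h_j(x(0))-\ell_jt$. Substituting both bounds in $\ln h_j=\zeta_j-\epsilon z_j$ gives (11).

On a bounded time interval, $\mathcal E$ is bounded. Hence $h_j$ is bounded away from zero, and $\zeta_j=\ln h_j+\epsilon z_j$ is bounded on both sides. The solution stays in a compact subset of $\mathcal S^\circ\times\mathbb R^J$, so its interval of existence cannot be finite.

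*Part (c).* By (10) and (11), the functions $u$, $\dot x$, and $r_j/h_j$ are bounded in $L^2[0,t_{\rm f}]$, uniformly for small $\epsilon$. The values $h_j$ are uniformly positive. Pass to a subsequence along which $x\to x^0$ uniformly and $u\to u^0$ weakly.

Convexity gives $u^0(t)\in\mathcal U$ almost everywhere. Since (2) and (3) are affine in $u$, the pair $(x^0,u^0)$ solves (2), and $r_j/h_j$ converges weakly to the corresponding ratio $r_j^0/h_j^0$.

From (7),

$$
\frac{d}{dt}\,\frac\epsilon2[-z_j]_+^2=[-z_j]_+\frac{r_j}{h_j}-[-z_j]_+^2\le\frac14\Big(\frac{r_j}{h_j}\Big)^2.
$$

Together with (10), this shows that $\epsilon z_j\to0$ uniformly. For $t'<t''$, equation (7) also gives

$$
\int_{t'}^{t''}\frac{r_j}{h_j}\ \ge\ \epsilon z_j(t')-\epsilon z_j(t'').
$$

Passing to the limit yields $r_j^0\ge0$ almost everywhere. Thus $u^0(t)$ is feasible for (4) at $(x^0(t),t)$.

Let $s^0:=s(x^0(\cdot),\cdot)$. Feasibility, weak lower semicontinuity, (10), and dominated convergence give

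$$
\int\|s^0\|^2\le\int\|u^0\|^2\le\liminf\int\|u\|^2\le\limsup\int\|u\|^2\le\int\|s^0\|^2.
$$

The minimizer of (4) is unique, so $u^0=s^0$. Weak convergence and convergence of the norms imply strong convergence. ∎

### B. Proof of Proposition 1

*Part (a).* Let $v(t)$ minimize the QP with right-hand sides $\sigma$. The subsystems that do not measure $h_j$ contribute at least $-2V^{\rm b}$ to $\sum_ia_{ij}^\top(u_i-v_i)$. Hence (5) holds with $v$ in place of $s$. The proof of Theorem 1(a)–(b) then applies, and the state of (6) is bounded.

*Part (b).* Let $j$ attain the maximum defining $V^{\rm b}$, and let $c:=\sigma+2\max_k\sum_iV_{ik}$. In a reference run with $w_k\equiv c$ for all $k$, transparency forces $u\equiv0$.

Define a second trajectory from the same initial state by

$$
\dot x_j=-\ell x_j+\sigma-V^{\rm b},\qquad \dot x_k=-\ell x_k+c\quad(k\ne j).
$$

Let $u$ be the response of the filter to this trajectory, extended by zero once the trajectory leaves $\mathcal S$. Set $w:=\dot x+\ell x-Bu$, so that the trajectory is a closed-loop run up to its first violation.

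A subsystem with $j\notin\mathcal J_i$ sees the same data as in the reference run, so it applies $u_i=0$. Let $v_i$ maximize $a_{ij}^\top v_i$ over $\mathcal U_i$. By symmetry, the maximum is $V_{ij}$. Therefore

$$
(w+Bv)_j=\sigma-V^{\rm b}+\sum_ia_{ij}^\top(v_i-u_i)\ge\sigma.
$$

For $k\ne j$, one has $(w+Bv)_k\ge c-2\sum_iV_{ik}\ge\sigma$. Thus $w\in\mathcal W_\sigma$, while $x_j$ becomes negative in finite time. ∎

### C. Proof of Theorem 2

Let $\beta:=e^{-\ell\tau}$ and $S:=(1-\beta)/\ell\le\tau$. Fix a sampling period and set

$$
p_j:=-h_j(x(t_k)),\qquad p_j^+:=-h_j(x(t_{k+1})),\qquad q_j:=\beta p_j.
$$

Let $d_{ij}(t):=a_{ij}^\top(s_i-u_i)$ and $d_j:=\sum_id_{ij}$, so that $|d_j|\le2V$. Denote by $\langle\cdot\rangle$ the time average over the period with weight proportional to $e^{-\ell(t_{k+1}-t)}$.

By (3) and (5), $p_j^+\le q_j+S\langle d_j\rangle$. Monotonicity and convexity of $\phi$ give

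$$
\phi(p_j^+)\le\langle\phi(q_j+Sd_j)\rangle. \tag{14}
$$

*Step 1: separation across subsystems.* Since $|q_j+\beta y_{ij}^k|\le\delta$ and $\phi''$ is nondecreasing,

$$
\phi''(q_j+2V\tau)\le\kappa_{ij}\le\phi''(q_j+\rho),\qquad |\phi'(q_j)-\lambda_{ij}|\le\delta\kappa_{ij}.
$$

Moreover, $d_j^2\le V\sum_id_{ij}^2/V_{ij}$ by Cauchy–Schwarz, and $2|d_{ij}|\le V_{ij}+d_{ij}^2/V_{ij}$. With $K_{ij}:=(V\tau+\delta)\kappa_{ij}/V_{ij}$, Taylor's formula yields

$$
\phi(q_j+Sd_j)-\phi(q_j)\le S\sum_i\Big[\lambda_{ij}d_{ij}+\tfrac12K_{ij}d_{ij}^2+\tfrac12\delta\kappa_{ij}V_{ij}\Big]. \tag{15}
$$

*Step 2: local optimality.* Let $Y_{ij}:=a_{ij}^\top u_i-c_{ij}$. The optimality condition for (9), tested at $s_i$, is

$$
\sum_j(\lambda_{ij}-K_{ij}Y_{ij})d_{ij}\le0.
$$

Since $|Y_{ij}+d_{ij}|\le V_{ij}$, one has $d_{ij}^2\le V_{ij}^2-2Y_{ij}d_{ij}$. Therefore

$$
\sum_j\Big[\lambda_{ij}d_{ij}+\tfrac12K_{ij}d_{ij}^2\Big]\le\tfrac12(V\tau+\delta)\sum_j\kappa_{ij}V_{ij}.
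$$

Sum (15) over $j$, use this bound for each $i$, and apply (14). The result is

$$
\sum_j\phi(p_j^+)\le\sum_j\big[\phi(q_j)+SD\,\phi''(q_j+\rho)\big]. \tag{16}
$$

*Step 3: an invariant bound.* Let $P$, $P^+$, and $Q$ be the averages over $j$ of $\phi(p_j)$, $\phi(p_j^+)$, and $\phi(q_j)$. The claim is that $P\le2e^{A/2}$ at every sample. Initially $P=1$.

Suppose that the claim holds at $t_k$, and let $X:=\sqrt{A^2+A}$. Then $\phi(p_j)\le2Je^{A/2}=\psi(X)$, so

$$
p_j\le bX=e^\nu(1+A)\sqrt{D/\ell}. \tag{17}
$$

Put $\xi_j:=[q_j]_+/b\le X$ and $\theta:=A/(A+1)$. One has $\rho/b\le\nu/(1+A)\le1/2$ and $X\le A+1/2$. The exponent in (1), with $e=\rho/b$, is therefore at most $2\nu$. By the choice of $b$,

$$
D\phi''(q_j+\rho)\le\ell\theta(1+\xi_j^2)\phi(q_j). \tag{18}
$$

If $Q\le e^{A/2}$, then (16) and (18) give $P^+\le Q(1+\ell\tau(1+A)^2)$. Since $D\le V\rho/2$ and $\rho\ge2V\tau$, one has $\ell\tau(1+A)^2\le\nu^2/4$. Hence $P^+\le2e^{A/2}$.

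If $Q>e^{A/2}$, use convexity to write

$$
\phi(q_j)\le\phi(p_j)-(p_j-q_j)\phi'(q_j)\le\phi(p_j)-\ell S\xi_j^2\phi(q_j).
$$

Substitute this and (18) in (16), and note that $\xi_j^2=2\ln\phi(q_j)$. Jensen's inequality for $y\mapsto y\ln y$ gives

$$
P^+\le P+\ell SQ\big[\theta-2(1-\theta)\ln Q\big]\le P.
$$

The claim follows, so (17) holds at every sample. Between samples, (5) gives $-h_j\le[p_j]_++2V\tau$, which proves (12). ∎

### D. Proofs of Theorem 3 and Corollary 1

*Step 1: the network.* Let $n:=\lfloor J/4\rfloor$. Use $2n$ primary states, each with a twin whose row of $B$ has the opposite sign. Any remaining rows are zero. Assign one subsystem to each pair of primary states. It measures these two states and their twins.

Take $x(0)=0$ and $w=-Bv$ with $v(t)\in\mathcal U$. Then (4) is feasible, and each twin equals the negative of its primary state. Put $b_0:=(1-\gamma)V\sqrt{T/(2\ell)}$ and $\xi_j:=x_j/b_0$. It suffices to force $|\xi_j|>X$ for some primary state.

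Divide time into blocks of length $T$. Let $\beta:=e^{-\ell T}$ and $\varepsilon:=V(1-\beta)/(\ell b_0)$.

Suppose that all $|\xi_j|\le X$ at the start of a block, and let $q_j:=\beta\xi_j$. Sort the primary states by decreasing $|q_j|$ and group them into $n$ consecutive pairs $(j,k)$, with $|q_j|\ge|q_k|$. For each pair, let $\theta:=\psi'(q_k)/\psi'(q_j)\in[-1,1]$, with $\theta:=1$ if $q_j=0$.

During the block, the column of this pair has entry $-V\theta$ in row $j$, entry $V$ in row $k$, and the opposite entries in the twin rows. All other entries of $B$ are zero. Assumptions 2 and 3 hold.

*Step 2: a forced move.* At each sample in the block, report the state that would have resulted from using $v=0$ since the start of the block. The error is at most $V(T-\tau)\le\delta$. The input applied during the block is then independent of $v$.

Let $\bar u_i\in[-1,1]$ be the exponentially weighted average of $u_i$ over the block. Choose a constant $v_i\in[-1,1]$ with $|\bar u_i-v_i|=1$. The pair ends the block at $(q_j\mp\varepsilon\theta,\ q_k\pm\varepsilon)$.

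*Step 3: growth of a potential.* Define

$$
\omega:=\exp\big(\varepsilon(X+1+\varepsilon)\big),\qquad \chi:=(1-\beta)\beta^{-2}e^{(1-\beta)X^2}.
$$

In the expansion of $\psi(q_j\mp\varepsilon\theta)+\psi(q_k\pm\varepsilon)$, the first-order terms cancel by the choice of $\theta$. By (1), the second-order terms are at least

$$
\frac{\varepsilon^2}{2\omega}\big[\theta^2\psi''(q_j)+\psi''(q_k)\big].
$$

The contraction from $\xi_j$ to $q_j$ lowers $\psi$ by at most $(1-\beta)\xi_j\psi'(\xi_j)\le\chi q_j\psi'(q_j)$, and likewise for $k$.

The hypothesis on $X$ implies $X^2\le2\ln J$. Also, $\varepsilon^2=2(1-\beta)^2/((1-\gamma)^2\ell T)$. Hence $\varepsilon^2/(2\omega\chi)\to(1-\gamma)^{-2}$ uniformly as $\ell T\ln J\to0$. Choose $\mu$ so that $\varepsilon^2\ge2\omega\chi$.

Using $\psi''=\psi+q\psi'$, the increase of $\psi(\xi_j)+\psi(\xi_k)$ over the block is at least

$$
\chi\big[\psi(q_k)+\theta^2\psi(q_j)-(1-\theta^2)q_j\psi'(q_j)\big]
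\ \ge\ \chi\big[1-2X\big(|\psi'(q_j)|-|\psi'(q_k)|\big)\big].
$$

The last step uses $1-\theta^2\le2(1-|\theta|)$. Because the states are sorted, the differences on the right sum over all pairs to at most $\psi'(X)$. Thus the sum of $\psi(\xi_j)$ over the primary states increases by at least

$$
\chi\big(n-2X^2e^{X^2/2}\big)>0
$$

in every block that starts with all $|\xi_j|\le X$. The sum is at most $2n\psi(X)$ at the start of such a block, so eventually some $|\xi_j|>X$. This proves Theorem 3.

For Corollary 1, the choice $X=(1-\gamma)\sqrt{2\ln J}$ is admissible for large $J$. Letting $\gamma\to0$ gives the lower bound. For the upper bound, $D\ge V\rho/4$ implies $\nu^2\le4(1+A)^2\ell\rho/V\to0$. The term $2V\tau\le\rho$ in (12) is then negligible. Finally, $\tau+2\delta/V\le3T$, and $T=\tau$ when $\delta=0$. ∎

### E. Proof of Theorem 4

Let $\beta$ and $S$ be as in Section IV-C. Bars denote exponentially weighted averages over a period. At the samples,

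$$
x^{k+1}=\beta x^k+S(\bar w^k+B\bar u^k).
$$

*Part (a).* Use inputs that are constant on each period. At $t_{k+1}$, the centralized filter computes $\bar w^k$ from the last two samples. By convexity of $\mathcal U$, it can choose $u^{k+1}\in\mathcal U$ with $\bar w^k+Bu^{k+1}\ge0$. Then $f^k:=x^k+SBu^k$ satisfies

$$
f^{k+1}\ge\beta f^k+(1-\beta)SBu^k.
$$

By induction, $f_j^k\ge S\min_{v\in\mathcal U}(Bv)_j$, so $x_j^k\ge-2V\tau$. At most another $2V\tau$ is lost between samples.

*Part (b).* Use a hub $0$ and leaves $1,\dots,n$. Each has a state in $\mathbb R^4$ and an input in the unit disc of $\mathbb R^2$. With $G:=\frac V2[\,I_2\ \ {-I_2}\,]^\top$, set

$$
\dot x_0=-\ell x_0+G\Big(u_0+\frac1n\sum_{i=1}^nu_i\Big)+w_0,\qquad \dot x_i=-\ell x_i+Gu_i+w_i.
$$

The hub measures $x_0$, and leaf $i$ measures $x_0$ and $x_i$. Take $x(0)=0$ and $w=-Bv$, with $v\in\mathcal U$ constant on each period. Assumptions 1–3 hold. At the samples,

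$$
x_i=SG\xi_i\ \ (i\ge1),\qquad x_0=SG\Big(\xi_0+\frac1n\sum_{i=1}^n\xi_i\Big), \tag{19}
$$

where each $\xi_i\in\mathbb R^2$ starts at zero and evolves by $\xi_i^+=\beta\xi_i+\bar u_i-v_i$.

Group the periods into rounds of length $n$. At the start of a round, write $\xi_0=R\,\mathbf e_1$, with $R\ge0$ and $(\mathbf e_1,\mathbf e_2)$ orthonormal. Consider two continuations, indexed by a sign. In the $k$th period of the round, let

$$
v_0=-\sqrt{1-n^{-2}}\;\mathbf e_1\pm\frac{\mathbf e_2}{n},\qquad v_k=\mp\mathbf e_2,\qquad v_i=\bar u_i\ \ (i\ne0,k).
$$

The sum $v_0+v_k/n$ does not depend on the sign.

Suppose that the samples of $x_0$ agree in the two continuations up to the start of period $k$. The samples of $x_k$ also agree, because $\xi_k$ has only been multiplied by $\beta$ so far in this round. Hence $\bar u_0$ and $\bar u_k$ agree in period $k$, and so does the next sample of $x_0$. By induction, the hub applies the same inputs throughout the round in both continuations.

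Let $\Sigma:=\sum_{k=0}^{n-1}\beta^k$. Since $n\ell\tau\le1$, one has $\Sigma\ge n/2$. The round ends at

$$
\xi_0=\beta^nR\,\mathbf e_1+\Sigma\Big(\hat u+\sqrt{1-n^{-2}}\;\mathbf e_1\mp\frac{\mathbf e_2}{n}\Big),
$$

where $\|\hat u\|\le1$ and $\hat u$ does not depend on the sign. The first coordinate is at least $\beta^nR-\Sigma/n^2$. For one of the signs, the second has magnitude at least $\Sigma/n$. Choose that sign. If $R\le n/8$, then $\Sigma-2R\ge\Sigma/2$, and

$$
\|\xi_0\|^2\ \ge\ R^2-2n\ell\tau R^2+\frac{\Sigma(\Sigma-2R)}{n^2}\ \ge\ R^2-\frac1{32}+\frac18.
$$

After finitely many rounds, $\|\xi_0\|>n/8$. One of the vectors multiplying $SG$ in (19) then has norm greater than $n/16$. The violation is therefore at least $SVn/(32\sqrt2)$. The bounds $S\ge\tau/2$ and $n\ge(\ell\tau)^{-1/3}/2$ complete the proof. ∎

## V. Illustrative Example

Consider a power system area supported by $N$ storage inverters:

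$$
M\dot\omega=-D_{\rm f}\,\omega+\sum_iu_i+w_0,\qquad \dot E_i=-u_i+w_i,\qquad |u_i|\le u_i^{\max}.
$$

Here $\omega$ is the frequency deviation, $E_i$ is the stored energy, $w_0$ is the power imbalance, and $w_i$ is the local infeed. Take $h_0=M(\omega-\underline\omega)$ and $h_i=E_i-\underline E_i$, with CBF gain $\ell$. The QP (4) is feasible exactly when

$$
\eta_i\ge-u_i^{\max}\ \text{ for all } i\ge1,\qquad \eta_0+\sum_i\min\{u_i^{\max},\eta_i\}\ge0. \tag{20}
$$

Fixed participation factors $\vartheta_i>0$ would require $u_i\ge-\vartheta_i\eta_0$. When $\eta_0<0$, this fails as soon as one inverter has $\eta_i\le0$, whatever the reserves of the others.

The filter (7) becomes

$$
u_i=\Pi_{[-u_i^{\max},\,u_i^{\max}]}\Big(\frac{[z_0]_+}{h_0}-\frac{[z_i]_+}{h_i}\Big).
$$

Inverter $i$ uses only the frequency and its own stored energy. It does not know the imbalance, the other ratings, or $N$. By Theorem 1, all constraints hold from an interior initial state for as long as the state stays in an open region where (20) holds.

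For a numerical reading of Theorem 2, take $J=1000$, $\ell\tau=10^{-4}$, and $\delta=0$. Then $\nu<0.14$ and $m<0.041\,V/\ell$. A feasibility margin of 4.1% of the authority therefore suffices for exact safety from $\{h_j\ge m\}$, for any coupling pattern satisfying Assumptions 2 and 3.

## VI. Concluding Remarks

This paper compared message-free and centralized safety filters under coupled constraints and convex input limits. When subsystems measure exactly the barriers that they affect, feasibility of the centralized QP is enough for safety without messages. With sampled measurements and time-varying input directions, the two architectures have the same worst-case violation to leading order.

Two gaps remain. With measurement errors, the minimax constant is determined only within a factor of $\sqrt3$. For constant input directions and polynomially many constraints in $1/\tau$, the optimal message-free exponent of $\tau$ lies between $1/2$ and $2/3$, and its value is open.
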